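\documentclass[aps,pre,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Mixing Times of Latent-Space Gibbs Sampling for the\\ Hopfield Restricted Boltzmann Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Roussel, Cocco and Monasson proposed to accelerate Alternating Gibbs Sampling (AGS) of a Restricted Boltzmann Machine by resampling small blocks of hidden units from their marginal law. We determine the gain for the Hopfield model with $N$ spins and $M\ge2$ independent uniform binary patterns, at any fixed temperature below the critical one and any load $M/N$ below a temperature-dependent constant. All results hold with high probability over the patterns. AGS takes a time exponential in $N$, even with single-unit latent updates. If each hidden unit carries one pattern and the blocks contain between $2$ and $M/2$ units, the mixing time from the worst initial state is $e^{\Theta(M)}$ up to powers of $N$. It is thus polynomial exactly when $M=O(\log N)$. For pairs and $\log N\ll M\le cN^{1/3}$ we find the exponential rate in closed form. The proof rests on an identity showing that every mixture state of the mean-field free energy can be lowered by merging two hidden units. The cost that remains for $M\le cN^{1/3}$ is due to the weakly activated units. In this range an explicit correction of the update directions removes it, and gives a relaxation time $O(M^2)$.
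\end{abstract}

\maketitle

\section{Introduction}

Monte Carlo methods become slow when the target distribution splits into well-separated states. A long-standing hope in machine learning is that latent variables can cure this, because states that are far apart in data space may be a few moves apart in representation space \cite{bengio}. Restricted Boltzmann Machines (RBM) are a natural testing ground, since the marginal energy of either layer is explicit. Several samplers have been built on this idea, and their speed-ups have been demonstrated numerically \cite{rcm,stacked,sekimoto}.

Roussel, Cocco and Monasson \cite{rcm} found on mean-field models that Alternating Gibbs Sampling (AGS) of an RBM meets the same extensive barriers as local dynamics on the visible layer. They suggested updating blocks of $D$ hidden units between the two half-steps of AGS. One of their main examples is the RBM that encodes the Hopfield model \cite{hopfield,barra}. There, a block with $D=2$ can switch one pattern off and another on, and their simulations with $N=128$ spins and $M=6$ orthogonal patterns visit all the retrieval (Mattis) states quickly.

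Two questions separate this observation from a bound on the mixing time. First, the Hopfield landscape has many spurious minima, in which several patterns are mixed \cite{ags,gayrard}. A sampler that changes two hidden units at a time might be trapped in one that involves many more. Secondly, it is not clear what remains of the speed-up when $M$ grows with $N$.

We answer both questions for independent uniform binary patterns in zero field, at every fixed inverse temperature $\beta>1$ and for $2\le M\le\alpha_0(\beta)N$. With one pattern per hidden unit and $2\le D\le M/2$, the mixing time is $e^{\Theta(M)}$ up to powers of $N$. The number of patterns thus replaces the number of spins in the exponent. The time stays exponential in $N$ for $D\le1$, and also for randomly rotated weights when $M$ is large and $D\le M/2$. For $M\le cN^{1/3}$ we show that the spurious states cost pair updates only a polynomial factor, and we identify the true bottleneck. Each weakly activated hidden unit keeps a small trace of the retrieved pattern, and together these traces resist a change of pattern. We compute the resulting exponent, and cancel it by slightly tilting the directions along which the hidden configuration is updated.

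Rigorous work on RBM sampling has mostly concerned AGS itself \cite{tosh,kwon,feng}. For the Hopfield model, Glauber dynamics mixes rapidly at sufficiently high temperature \cite{akv} and is metastable at low temperature \cite{shkolnikov}. The closest positive results at low temperature are those of L\"owe and Vermet \cite{lv}, on the swapping algorithm for $M=2$, and of Koehler, Lee and Risteski \cite{klr}. The latter algorithm runs in time $N^{O(M)}$, and, unlike our results, allows arbitrary patterns and fields. We know of no earlier mixing bound for the sampler of \cite{rcm}, and of no earlier chain shown to mix in polynomial time from every start at low temperature with $M\to\infty$. The statics of the retrieval phase are well understood \cite{bg,gentz}. We rederive the facts we need from that theory, in a form suited to the dynamics.

Section~\ref{sec:model} defines the model and the samplers and states the theorems. Section~\ref{sec:land} constructs escape paths from the spurious states. Section~\ref{sec:mix} converts them into mixing times, and Section~\ref{sec:end} lists what remains open. Two technical steps are placed in the appendices.

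\section{Model and sampling algorithms}\label{sec:model}

\subsection{The Hopfield model as an RBM}

Fix $\beta>1$. Let $\xi_i^\mu$, for $i\le N$ and $\mu\le M$, be independent uniform signs, and write $\xi_i=(\xi_i^\mu)_\mu\in\mathbb R^M$. The RBM has visible units $v\in\{\pm1\}^N$, hidden units $h\in\mathbb R^M$, and law
\begin{equation}
P(v,h)\propto\exp\Big(v^{\mathsf T}Wh-\tfrac12|h|^2\Big),\qquad W_{i\mu}=\sqrt{\beta/N}\,\xi_i^\mu .
\end{equation}
Its visible marginal $P(v)$ is the Hopfield measure. As in \cite{rcm}, these weights are called \emph{aligned}. The \emph{rotated} weights $WO$, with $O$ orthogonal, give the same $P(v)$ and only change the coordinate axes of the hidden space.

The rescaled hidden vector $x=h/\sqrt{\beta N}$ has density $\pi(x)\propto e^{-\beta NF_N(x)}$, where
\begin{equation}
F_N(x)=\frac{|x|^2}2-\frac1N\sum_i\psi(\xi_i\cdot x),\qquad \psi(t)=\frac1\beta\log\cosh\beta t .
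\end{equation}
The average of $F_N$ over the patterns is the mean-field free energy
\begin{equation}
F(x)=\tfrac12|x|^2-\E\,\psi(\eps\cdot x),
\end{equation}
with $\eps$ uniform on $\{\pm1\}^M$. Both Hessians are at most $I$. By Khinchin's inequality, the second and third derivatives of $F$ are bounded in operator norm, uniformly in $M$.

Let $m>0$ solve $m=\tanh\beta m$, and put $\kappa=1-\beta(1-m^2)>0$. The Mattis states form the set $\cM=\{\pm me_\mu:\mu\le M\}$, and $d(x)$ denotes the distance from $x$ to $\cM$. For $a\in\cM$,
\begin{equation}
F_N(a)=F(a)=:F_*<0,\qquad\nabla F(a)=0,\qquad\nabla^2F(a)=\kappa I .
\end{equation}
The overlaps between patterns enter through
\begin{equation}\label{eq:A}
Q=\frac1N\sum_i\xi_i\xi_i^{\mathsf T},\qquad A=I+\frac{Q-I}\kappa,\qquad\zeta(w)=\sqrt N\,(Q-I)w .
\end{equation}

\subsection{Block updates in the latent space}

One iteration of the \emph{$D$-block sampler}, started from $v$, has three steps.
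\begin{enumerate}
\item Draw $x$ from $P(x|v)$.
\item Choose uniformly an ordered list of $\lfloor M/D\rfloor$ disjoint blocks of $D$ hidden units. Resample each block in turn from $\pi$, given the other hidden units.
\item Draw the new visible configuration from $P(v|x)$.
\end{enumerate}
The cases $D=1,2$ are Algorithms 3 and 4 of \cite{rcm}. We write $D=0$ for plain AGS, which omits step 2.

The \emph{corrected pair sampler} is the sampler with $D=2$, with step 2 performed in the coordinates $A^{-1}x$. The pair $\{\mu,\nu\}$ is thus updated by sampling $\pi$ on the plane $x+\operatorname{span}(Ae_\mu,Ae_\nu)$. The matrix $A$ is read off from the weights, since $W^{\mathsf T}W=\beta Q$.

All these chains are reversible for $P(v)$, because the list of blocks has the same law as its reversal. We count iterations, and take the conditional draws to be exact. The mixing time $\tmix$ is the first time at which the total variation distance to $P(v)$ is at most $1/4$ from every initial $v$. The relaxation time $\trel$ is the inverse of the absolute spectral gap.

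\subsection{Main results}

For every $\beta>1$ there are positive constants $\alpha_0,c,C,N_0$ such that, for $N\ge N_0$ and $2\le M\le\alpha_0N$, the following three statements hold with probability at least $1-1/N$ over the patterns.

\begin{theorem}\label{th:main}
For the $D$-block sampler with aligned weights:
\begin{enumerate}
\item[(a)] if $2\le D\le M$, then $\tmix\le N^Ce^{CM}$;
\item[(b)] if $D\le M/2$, then $\tmix\ge N^{-C}e^{cM}$;
\item[(c)] if $D=2$ and $M\le cN^{1/3}$, then
\begin{equation}
\big|\log\tmix-\Gamma M\big|\le C\big(\sqrt{M\log N}+\log N\big),\qquad\Gamma=\frac{\beta m^2}{4\,[1-\beta(1-m^2)]} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:slow}
With aligned weights and $D\le1$, we have $\tmix\ge e^{cN}$. With weights rotated by an independent Haar matrix $O$, the same bound holds for all $D\le M/2$, with probability at least $1-Ce^{-cM}$ over $O$.
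\end{theorem}

\begin{theorem}\label{th:fast}
If the weights are aligned and $M\le cN^{1/3}$, the corrected pair sampler has $\trel\le CM^2$ and $\tmix\le CM^2N$.
\end{theorem}

\subsection{Size of the disorder}

From now on $c$, $C$ and the constants in $O(\cdot)$ depend only on $\beta$, and may change from line to line. We set
\begin{equation}
n=M+\log N,\qquad\eta=\sqrt{n/N}.
\end{equation}
The constants $\alpha_0$ and $N_0$ are chosen last, so $\eta$ may be assumed smaller than any given constant. We call a smooth function $R$ a \emph{small perturbation} if
\begin{equation}
|\nabla R(x)|\le L\eta\quad\text{and}\quad|\partial_\mu\partial_\nu R(x)|\le L\eta\qquad\text{for all }|x|\le6\text{ and all }\mu,\nu,
\end{equation}
where $L$ is the constant of the next lemma, proved in Appendix~\ref{ap:disorder}.

\begin{lemma}\label{lem:disorder}
There is $L=L(\beta)$ such that, for any fixed $K\ge1$, small enough $\eta$ and large enough $N$, the following hold with probability at least $1-1/N$.
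\begin{enumerate}
\item[(i)] $\|Q-I\|\le L\eta$, and both $F_N-F$ and $F_N\circ A-F$ are small perturbations.
\item[(ii)] For $a\in\cM$ and $|x-a|\le2K\eta$,
\[
F_N(x)=F_*-\frac{|\zeta(a)|^2}{2\kappa N}+\frac\kappa2|x-Aa|^2+O(K^3\eta^3).
\]
\item[(iii)] Suppose $M\ge C\log N$. For all distinct $a,a'\in\cM$ and $w\in\{a,a-a'\}$, the vector $\zeta=\zeta(w)$ satisfies
\[
\max_\mu\zeta_\mu^2\le C\log N,\qquad|\zeta|^2=|w|^2M+O(\sqrt{M\log N}),\qquad\#\{\mu:|\zeta_\mu|\ge c\}\ge\tfrac34M .
\]
\end{enumerate}
\end{lemma}

We work on this event. The value of $K=K(\beta)$ is fixed in Section~\ref{sec:wells}.

\section{Barriers and escape paths in the hidden space}\label{sec:land}

\subsection{Merging two hidden units}

For $\mu\ne\nu$ define $\Delta_{\mu\nu}(x)=\E[\eps_\mu\eps_\nu\psi(\eps\cdot x)]-x_\mu x_\nu$.

\begin{lemma}\label{lem:merge}
Replacing $(x_\mu,x_\nu)$ by $(x_\mu\pm x_\nu,0)$ changes $F$ by exactly $\mp\Delta_{\mu\nu}$. Moreover, let $b=x_\nu>0$, $y=x-be_\nu$ and $Y=\eps\cdot y$. Then
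\begin{equation}\label{eq:sumrule}
\sum_{\mu\ne\nu}x_\mu\Delta_{\mu\nu}=\E[Yk_b(Y)]-b\,y\cdot\nabla F(x),\qquad
k_b(t)=-\frac14\int_{-b}^b(b^2-s^2)\,\psi'''(t+s)\,ds,
\end{equation}
and $t\,k_b(t)>0$ for all $t\ne0$.
\end{lemma}

\begin{proof}
Call the new point $x^\pm$. Conditionally on $\eps_\mu\eps_\nu=\pm1$, the variable $\eps\cdot x$ has the law of $\eps\cdot x^\pm$. Hence $\E\psi(\eps\cdot x^\pm)=\E[(1\pm\eps_\mu\eps_\nu)\psi(\eps\cdot x)]$. Since $|x^\pm|^2=|x|^2\pm2x_\mu x_\nu$, the first claim follows. Next,
\begin{align*}
\sum_{\mu\ne\nu}x_\mu\Delta_{\mu\nu}&=\tfrac12\E\big[Y\big(\psi(Y+b)-\psi(Y-b)\big)\big]-b|y|^2,\\
y\cdot\nabla F(x)&=|y|^2-\tfrac12\E\big[Y\big(\psi'(Y+b)+\psi'(Y-b)\big)\big].
\end{align*}
Add $b$ times the second line to the first, and apply the trapezoid formula
\begin{equation}\label{eq:trap}
\int_{-b}^bg(s)\,ds-b\,[g(b)+g(-b)]=-\frac12\int_{-b}^b(b^2-s^2)\,g''(s)\,ds
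\end{equation}
to $g=\psi'(Y+\cdot)$. This gives Eq.~\eqref{eq:sumrule}. Finally, $\psi'''$ is odd and negative on $(0,\infty)$. So $k_b$ is odd, and for $t>0$
\[
k_b(t)=\frac14\int_0^\infty|\psi'''(u)|\Big[\big(b^2-(u-t)^2\big)_+-\big(b^2-(u+t)^2\big)_+\Big]du>0 .\qedhere
\]
\end{proof}

The function $F$ is even in each coordinate. The lemma therefore shows that \emph{at every critical point of $F$ with two or more nonzero coordinates, some merge strictly lowers $F$}. This covers all mixture states, symmetric or not, at every temperature, and requires no classification of them.

\subsection{Escape from spurious states}

When the activity is spread over many units, the gain of a merge can be smaller than the disorder. We then use a continuous path instead. Let $\tilde F=F+R$, with $R$ a small perturbation.

A \emph{jump} from $x$ is a move to $x+u$, where $|u|\le3$ and $u$ has at most two nonzero coordinates. A \emph{slide} from $x$ is a continuous path $\lambda(s)x+t(s)e_\nu$ with $\nu$ fixed, where $(\lambda,t)$ starts at $(1,0)$ and stays in $[\frac12,1]\times[-3,3]$. The \emph{gain} of a move is the total decrease of $\tilde F$.

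\begin{proposition}\label{prop:escape}
There is $K_0=K_0(\beta)$ such that the following holds for every $M$ and every small enough number $\eta>0$. Let $|x|\le2$, $|\nabla\tilde F(x)|\le4\eta$ and $d(x)>K_0\eta$.
\begin{enumerate}
\item[(a)] There is a jump from $x$ with gain at least $c$, or a slide with gain at least $c$ along which $\tilde F\le\tilde F(x)+C\eta^2$.
\item[(b)] If $\eta M\le c$, there is a jump from $x$ with gain at least $c/M^2$.
\end{enumerate}
\end{proposition}

The barrier in (a) is of order $\eta^2$, although $R$ may vary by order $\eta$. This is what gives the exponent $N\eta^2=n$ in Theorem~\ref{th:main}(a). The rest of this subsection proves the proposition.

\subsubsection{Preliminary reductions}

We have $|\nabla F(x)|\le(4+L)\eta$. Choose $\delta>0$ so that $\nabla^2F\succeq\kappa I/2$ wherever $d\le\delta$, and so that $F(z+me_1)\le F(z)+F_*/2$ for $|z|\le\delta$.

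The only critical points of $t\mapsto F(te_1)$ are $0$ and $\pm m$, and $\nabla F$ is Lipschitz. Hence there is $\delta_0>0$ such that, for small $\eta$, if $x$ is within $\delta_0$ of a coordinate axis then $d(x)\le\delta$ or $|x|\le\delta$. In the first case $d(x)\le2|\nabla F(x)|/\kappa$, which we exclude by taking $K_0=2(4+L)/\kappa$. In the second case the jump $u=me_1$ proves both (a) and (b).

So assume that $x$ is at distance at least $\delta_0$ from every axis. Reflecting coordinates, assume also that all $x_\mu\ge0$. For a given $\nu$ we use the notation $b,y,Y$ of Lemma~\ref{lem:merge}, and put $r=|y|\in[\delta_0,2]$. The Paley--Zygmund and Chebyshev inequalities give $\mathbb P(\delta_0/2\le|Y|\le8)\ge\frac3{16}-\frac1{16}$. It follows that, for $0\le b\le2$,
\begin{equation}\label{eq:pos}
\E[Yk_b(Y)]\ge cb^3,\qquad-\E[Y\psi''(Y+b)]\ge cb,\qquad-\E[Y\psi'''(Y)]\ge c .
\end{equation}
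Indeed, the middle quantity equals $\frac12\E[Y(\psi''(Y-b)-\psi''(Y+b))]$ by symmetry. After division by $b^3$, $b$ and $1$, the three integrands are positive for $Y\ne0$ and jointly continuous. This remains true at $b=0$, where they are positive multiples of $-Y\psi'''(Y)$.

We also need a discrete integration by parts. Apply Eq.~\eqref{eq:trap} to $g'$, conditionally on the signs other than $\eps_\mu$. For every vector $z$ this gives
\begin{equation}\label{eq:stein}
\big|\E[\eps_\mu g(\eps\cdot z)]-z_\mu\E g'(\eps\cdot z)\big|\le\tfrac13|z_\mu|^3\,\|g'''\|_\infty .
\end{equation}

\subsubsection{Case of weakly activated units only}

Suppose $\max_\mu x_\mu\le b_0$, for a small constant $b_0$ chosen below. We have $|\nabla F(x)|^2+|\nabla R(x)|^2\le C\eta^2|x|^2$. So there is an index $\nu$ with $b=x_\nu>0$ and
\begin{equation}\label{eq:choice}
|\partial_\nu F(x)|+|\partial_\nu R(x)|\le C\eta\,b .
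\end{equation}
We let this unit grow while the others shrink. The instability that drives the path is of fourth order, as in kurtosis-based source separation \cite{dl}. It is therefore convenient to use the squared activity as a variable:
\[
H(z,\lambda)=F(\sqrt z\,e_\nu+\lambda y)=\tfrac12(z+\lambda^2r^2)-\E\psi(\sqrt z+\lambda Y).
\]
A smooth even function $g$ satisfies $\frac d{dz}g(\sqrt z)=\frac12\int_0^1g''(\theta\sqrt z)\,d\theta$. By iteration, the derivatives of $H$ up to order three are bounded by $C$ on $[0,1]\times[\frac12,1]$.

At $(b^2,1)$ we have $H_z=\partial_\nu F(x)/(2b)=O(\eta)$ and $H_\lambda=y\cdot\nabla F(x)=O(\eta)$. In particular
\[
1-\E\psi''(Y)=2H_z(0,1)=O(\eta+b_0^2).
\]
Put $\chi=-\E[Y\psi'''(Y)]/r^2$, so that $\chi\ge c$ by Eq.~\eqref{eq:pos}. Equation~\eqref{eq:stein} gives $\E[Yg(Y)]=r^2\E g'(Y)+O(b_0^2)$ for $g=\psi'''$ and for $g(t)=t\psi''(t)$. At $(0,1)$, up to errors $O(\eta+b_0^2)$, we obtain
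\[
H_{zz}=-\frac{\E\psi''''(Y)}{12}\simeq\frac\chi{12},\qquad
H_{z\lambda}=\frac{r^2\chi}2,\qquad
H_{\lambda\lambda}=r^2-\E[Y^2\psi''(Y)]\simeq r^4\chi .
\]
Follow the path $z=b^2+s$, $\lambda=1-s/(2r^2)$. The second derivative of $H$ in $s$ is
\[
\chi\Big(\frac1{12}-\frac12+\frac14\Big)+O(\eta+b_0^2+s)=-\frac\chi6+O(\eta+b_0^2+s).
\]
Fix $b_0$ and $s_0$ so small that this is at most $-\chi/12$ for $s\le s_0$. Then $F$ changes by at most $C\eta s-cs^2$.

To bound the change of $R$, first move the coordinate $\nu$ from $b$ to $b'=\sqrt{b^2+s}$. By Eq.~\eqref{eq:choice}, $R$ changes by at most $C\eta[b(b'-b)+(b'-b)^2]\le C\eta s$. Rescaling $y$ is a displacement of length $O(s)$, and costs another $C\eta s$. Thus
\begin{equation}\label{eq:slide}
\tilde F(x(s))\le\tilde F(x)+C\eta s-cs^2,\qquad0\le s\le s_0 .
\end{equation}
This slide has a barrier $O(\eta^2)$ and a constant gain.

\subsubsection{Case of a strongly activated unit}

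Suppose now that $b=x_\nu>b_0$ for some $\nu$. Equations~\eqref{eq:sumrule} and \eqref{eq:pos} give constants $c_1,c_2>0$ such that
\[
\sum_{\mu\ne\nu}x_\mu\Delta_{\mu\nu}\ge c_1,\qquad-\E[Y\psi''(Y+b)]\ge c_2 .
\]
Also $|\Delta_{\mu\nu}|\le3x_\mu$, since $\psi$ is $1$-Lipschitz. Let $J=\{\mu\ne\nu:x_\mu\le\tau\}$, for a small constant $\tau$ chosen below.

Assume first that $\sum_Jx_\mu^2\le c_1/6$. The indices outside $J$ then contribute at least $c_1/2$ to $\sum x_\mu\Delta_{\mu\nu}$, and their $x_\mu$ add up to at most $4/\tau$. One of them has $\Delta_{\mu\nu}\ge c_1\tau/8$. The corresponding merge changes $R$ by $O(\eta)$, so it is a jump with constant gain.

Assume instead that $\sum_Jx_\mu^2>c_1/6$. Put $\vartheta=1-\E\psi''(\eps\cdot x)$, which is the common value of all diagonal entries of $\nabla^2F(x)$. By Eq.~\eqref{eq:stein}, $\partial_\mu F(x)=\vartheta x_\mu+O(x_\mu^3)$. Multiplying by $x_\mu$ and summing over $J$ gives $\vartheta=O(\eta+\tau^2)$, with a constant independent of $\tau$. Fix $\tau$ so that $\vartheta\le c_2^2/8$. At $(b,1)$, the function $U(t,\lambda)=F(te_\nu+\lambda y)$ has
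\[
U_{tt}=\vartheta,\qquad U_{t\lambda}=-\E[Y\psi''(Y+b)]\ge c_2,\qquad U_{\lambda\lambda}\le4 .
\]
Its second derivative in the direction $(1,-c_2/4)$ is at most $\vartheta-c_2^2/4\le-c_2^2/8$. Its gradient is $O(\eta)$, its third derivatives are bounded, and $|\nabla R|\le L\eta$. Hence Eq.~\eqref{eq:slide} holds on a segment of constant length in this direction. This proves (a).

\subsubsection{Escape by a single merge}

For (b) we average the merges $u_{\mu\nu}=x_\nu(e_\mu-e_\nu)$ with weights $x_\mu x_\nu$. Let $S=\sum_\nu x_\nu^4$. By Eqs.~\eqref{eq:sumrule} and \eqref{eq:pos},
\[
\sum_{\mu\ne\nu}x_\mu x_\nu\big[F(x)-F(x+u_{\mu\nu})\big]\ge cS-C\eta .
\]
Taylor's formula gives $|R(x+u_{\mu\nu})-R(x)|\le x_\nu(|\partial_\mu R(x)|+|\partial_\nu R(x)|)+2L\eta x_\nu^2$. By the Cauchy--Schwarz inequality,
\[
\sum_\mu x_\mu|\partial_\mu R|\le2L\eta,\qquad\sum_\nu x_\nu^2|\partial_\nu R|\le L\eta\sqrt S,\qquad\sum_\nu x_\nu^3\le2\sqrt S,\qquad\sum_\mu x_\mu\le2\sqrt M .
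\]
So the weighted sum of the changes of $R$ is at most $C\eta(1+\sqrt{MS})$. Since $MS\ge|x|^4\ge\delta_0^4$, all error terms are at most $C\eta MS$. For small $\eta M$, the weighted sum of the gains is therefore at least $cS\ge c\delta_0^4/M$. The total weight is at most $4M$, so some merge gains $c/M^2$. This ends the proof of Proposition~\ref{prop:escape}.\qed

\subsection{Shape of the Mattis states}\label{sec:wells}

We first recover the concentration of $\pi$ near $\cM$, due to Bovier and Gayrard \cite{bg}, in the form
\begin{equation}\label{eq:conc}
\pi(d>r)\le e^{-cNr^2}\qquad\text{for all }r\ge C\eta .
\end{equation}
Apply Proposition~\ref{prop:escape} with $R=0$ and with $\eta$ replaced by a small constant. From any point with $|x|\le2$ and $d(x)>\delta$, a gradient step, a jump or a slide lowers $F$ by a constant. For $|x|>2$ we have $F(x)\ge|x|^2/2-|x|>0$, and for $d\le\delta$ we have $F\ge F_*+\kappa d^2/4$. Hence $\min F=F_*$, and $F\ge F_*+cd^2$ everywhere.

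Now $|F_N-F|\le L\eta\,d$ for $|x|\le6$, while $F_N\ge|x|^2/2-\|Q\|^{1/2}|x|\ge|x|^2/4$ for $|x|>6$. So $F_N\ge F_*+cd^2$ wherever $d\ge C\eta$. The bound $\nabla^2F_N\preceq I$, used at a Mattis state, gives $\int e^{-\beta N(F_N-F_*)}dx\ge(c/N)^{M/2}$. Gaussian integration around each of the $2M$ states then gives $\pi(d>r)\le2MC^Me^{-cNr^2}$. Since $N\eta^2\ge M$, Eq.~\eqref{eq:conc} follows.

Let $\gamma_0$ be the centered Gaussian density with covariance $(\beta\kappa N)^{-1}I$. Set $\rho=K\eta$, and fix $K\ge2K_0$ so large that
\begin{equation}\label{eq:K}
|Aa-a|\le\rho/4\ \ (a\in\cM),\qquad\gamma_0(|z|>\rho/2)\le\tfrac14,\qquad\pi(d>\rho/2)\le e^{-(\Gamma+1)n}.
\end{equation}
Only part (i) of Lemma~\ref{lem:disorder} has been used so far, so this choice is not circular.

Let $G_a$ be the ball of radius $\rho$ around $Aa$. These balls are disjoint, and their union $G$ contains $\{d\le\rho/2\}$. Let $\gamma$ be $\gamma_0$ conditioned on $|z|\le\rho$. Since $N\eta^3=\eta n$, Lemma~\ref{lem:disorder}(ii) yields
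\begin{equation}\label{eq:gauss}
\pi(x)=e^{O(\eta n)}\,\pi(G_a)\,\gamma(x-Aa)\quad\text{on }G_a,\qquad
\log\frac{\pi(G_a)}{\pi(G_{a'})}=\frac\beta{2\kappa}\big(|\zeta(a)|^2-|\zeta(a')|^2\big)+O(\eta n).
\end{equation}
In particular $\pi(G_a)\ge e^{-Cn}$ for every $a$. For $M\le N^{1/3}$ the error $\eta n$ is bounded.

The centering at a pattern-dependent point is familiar from the central limit theorem for the overlaps \cite{gentz}, and it controls the dynamics. In each of the $M-1$ weak coordinates, the shift $Aa-a$ is as large as the thermal fluctuation, and it depends on the retrieved pattern.

\section{Dynamics in the latent space}\label{sec:mix}

\subsection{Principle of the bounds}

For a block $B$, let $\Pi_B$ be the conditional expectation under $\pi$ given the coordinates outside $B$. For the corrected sampler these are the coordinates of $A^{-1}x$. In both cases $\Pi_B\varphi$ is constant along the directions in which the block moves. For smooth bounded $\varphi$ with bounded gradient, define
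\begin{equation}
\cD(\varphi)=\frac1N\int|\nabla\varphi|^2d\pi+\frac1{M^2}\sum_{|B|=2}\int(\varphi-\Pi_B\varphi)^2d\pi .
\end{equation}
The first term accounts for the two half-steps of AGS, and the second for the latent updates. The following reductions are proved in Appendix~\ref{ap:reduction}.

\begin{lemma}\label{lem:upper}
Let $D\ge2$ and $\Lambda\ge1$. If $\Var_\pi\varphi\le\Lambda\cD(\varphi)$ for all such $\varphi$, then $\trel\le C\Lambda$ and $\tmix\le CN\Lambda$. The same holds for the corrected pair sampler.
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $\pi(\Omega)\le1/2$. Draw $x$ from $\pi$, and obtain $x'$ by resampling a block $B$. If $\mathbb P(x\in\Omega,\,x'\notin\Omega)\le q$ whenever $|B|\le\max(D,1)$, then the $D$-block sampler has $\tmix+1\ge\pi(\Omega)/(8Mq)$.
\end{lemma}

For the upper bounds we first reduce to the balls $G_a$, then compare the balls with each other. This is the usual strategy for Poincar\'e inequalities with several wells \cite{bbcg,ms}. The additional step here is the removal of the spurious wells by Proposition~\ref{prop:escape}.

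\subsection{Reaching the Mattis states}

\begin{proposition}\label{prop:reach}
For aligned weights,
\begin{equation}\label{eq:reach}
\int\varphi^2d\pi\le4\int_G\varphi^2d\pi+\Lambda_0\,\cD(\varphi)
\end{equation}
with $\Lambda_0=e^{Cn}$. If $M\le cN^{1/3}$, one can take $\Lambda_0=CM^2$, for the original and for the corrected pairs.
\end{proposition}

\begin{proof}
\emph{Points with a large gradient.} Let $V=\beta NF_N$ and $\Phi=\{|\nabla F_N|\le2\eta\}$. Integration by parts gives $\int\varphi^2(|\nabla V|^2-\operatorname{tr}\nabla^2V)\,d\pi=2\int\varphi\,\nabla\varphi\cdot\nabla V\,d\pi$. Hence
\[
\int\varphi^2\big(\tfrac12|\nabla V|^2-\operatorname{tr}\nabla^2V\big)d\pi\le2\int|\nabla\varphi|^2d\pi .
\]
As $\operatorname{tr}\nabla^2V\le\beta NM$, the bracket is at least $\beta NM$ outside $\Phi$ and at least $-\beta NM$ on $\Phi$. Therefore
\begin{equation}\label{eq:flat}
\int\varphi^2d\pi\le2\int_\Phi\varphi^2d\pi+\cD(\varphi).
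\end{equation}

\emph{The escape map.} The vector $x-\nabla F_N(x)=N^{-1}\sum_i\psi'(\xi_i\cdot x)\xi_i$ has norm at most $\|Q\|^{1/2}$. So $|x|\le3/2$ on $\Phi$, and Proposition~\ref{prop:escape}(a) applies to $\tilde F=F_N$ at every point of $X=\Phi\setminus G$.

Round the two coordinates of each jump to a grid of mesh $1/(2N)$. Put a grid of the same mesh on the $(\lambda,t)$ rectangle, and replace each slide by a self-avoiding path along the edges of the cells that it meets. These changes affect $F_N$ by $O(1/N)$, so the bounds on gains and barriers persist. Only finitely many moves remain. For each $x\in X$ take the first that works, and call its endpoint $x^+$.

The map $x\mapsto x^+$ is pieced together from at most $CM^2N^2$ affine maps, each with determinant at least $2^{-M}$. Moreover $\pi(x)\le e^{-cN}\pi(x^+)$. By a change of variables, for every $g\ge0$,
\begin{equation}\label{eq:push}
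\int_Xg(x^+)\,d\pi\le\theta\int g\,d\pi,\qquad\theta=CM^2N^2\,2^Me^{-cN}\le\tfrac18 .
\end{equation}
Insert $\varphi(x)^2\le2\varphi(x^+)^2+2(\varphi(x)-\varphi(x^+))^2$ on $X$ into Eq.~\eqref{eq:flat}, and use Eq.~\eqref{eq:push}. We get
\begin{equation}\label{eq:absorb}
\int\varphi^2d\pi\le4\int_G\varphi^2d\pi+2\cD(\varphi)+8\int_X\big(\varphi(x)-\varphi(x^+)\big)^2d\pi .
\end{equation}

\emph{Cost of the moves.} A jump within a pair $B$ leaves $\Pi_B\varphi$ unchanged. With $j=\sum_{|B|=2}(\varphi-\Pi_B\varphi)^2$, this gives $(\varphi(x)-\varphi(x^+))^2\le2j(x)+2j(x^+)$. By Eq.~\eqref{eq:push}, jumps contribute at most $3M^2\cD(\varphi)$ to the last integral.

The edges of the $(\lambda,t)$ grid have total length $O(N)$. For a slide, the Cauchy--Schwarz inequality thus gives
\[
\big(\varphi(x)-\varphi(x^+)\big)^2\le CN\sum_\nu\int_{\rm edges}|\nabla\varphi(\lambda x+te_\nu)|^2\;\mathbf 1\big\{F_N(\lambda x+te_\nu)\le F_N(x)+C\eta^2\big\}.
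\]
Where the indicator is nonzero, $\pi(x)\le e^{Cn}\pi(\lambda x+te_\nu)$. Integrating in $x$ and changing variables, slides contribute at most $CMN^22^Me^{Cn}\int|\nabla\varphi|^2d\pi\le e^{Cn}\cD(\varphi)$. This proves the first claim.

\emph{Case $M\le cN^{1/3}$.} Now $\eta M$ is small, and Proposition~\ref{prop:escape}(b) lets us use jumps only. Rounding costs $O(1/N)$, which is negligible against the gain $c/M^2$. Jumps are translations, so Eq.~\eqref{eq:push} holds with $\theta=CM^2N^2e^{-cN/M^2}\le\frac18$. Equation~\eqref{eq:absorb} then gives $\Lambda_0=CM^2$.

For the corrected pairs, apply Proposition~\ref{prop:escape}(b) to $\tilde F=F_N\circ A$ at $A^{-1}x$. Its hypotheses hold because $\|A-I\|=O(\eta)$ and $|x-Aa|>2K_0\eta$ for all $a$. The resulting moves are translations along the corrected planes, and the argument is unchanged.
\end{proof}

\subsection{Transitions between Mattis states}

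Let $\bar\varphi_a$ and $\mathcal V_a$ be the mean and variance of $\varphi$ under $\gamma(\cdot-Aa)$. A Gaussian measure with covariance $s^2I$, conditioned on a convex set, has Poincar\'e constant at most $s^2$ \cite{bl}. With Eq.~\eqref{eq:gauss}, this gives
\begin{equation}\label{eq:local}
\pi(G_a)\mathcal V_a\le Ce^{C\eta n}\,\frac1N\int_{G_a}|\nabla\varphi|^2d\pi .
\end{equation}

Take $a\ne a'$, and a pair $B$ that contains the support of $a'-a$. This pair can translate $x$ by $u=a'-a$ in the original sampler, and by $u=A(a'-a)$ in the corrected one. Therefore
\[
\bar\varphi_a-\bar\varphi_{a'}=[\bar\varphi_a-\varphi(x)]+(\varphi-\Pi_B\varphi)(x)-(\varphi-\Pi_B\varphi)(x+u)+[\varphi(x+u)-\bar\varphi_{a'}].
\]
Square this identity and integrate it against $\min\{\gamma(x-Aa),\gamma(x+u-Aa')\}\,dx$, a measure whose mass we call $\omega_{aa'}$. Equations~\eqref{eq:gauss} and \eqref{eq:local} give
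\begin{equation}\label{eq:means}
\min\{\pi(G_a),\pi(G_{a'})\}\,(\bar\varphi_a-\bar\varphi_{a'})^2\le\frac{Ce^{C\eta n}}{\omega_{aa'}}\int\Big[\frac{|\nabla\varphi|^2}N+(\varphi-\Pi_B\varphi)^2\Big]d\pi .
\end{equation}

For the corrected sampler the two densities coincide, so $\omega_{aa'}=1$. For the original sampler their centers differ by $p=(A-I)(a'-a)$, with $|p|\le\rho/2$. At a displacement $z$ from the midpoint, with $|z|\le\rho/2$, the smaller density is at least
\[
\gamma_0(z)\exp\big[-\beta\kappa N\big(|p|^2/8+|z\cdot p|/2\big)\big].
\]
By Eq.~\eqref{eq:K} and Chebyshev's inequality, the conditions $|z|\le\rho/2$ and $|z\cdot p|\le2|p|/\sqrt{\beta\kappa N}$ hold together with $\gamma_0$-probability at least $1/2$. Thus
\begin{equation}\label{eq:omega}
\omega_{aa'}\ge\tfrac12e^{-\sigma^2/8-\sigma},\qquad\sigma^2=\beta\kappa N|p|^2=\frac\beta\kappa|\zeta(a'-a)|^2 .
\end{equation}

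Finally, let $a_0$ maximize $\pi(G_a)$. Applying Eq.~\eqref{eq:reach} to $\varphi-\bar\varphi_{a_0}$, and using Eqs.~\eqref{eq:gauss} and \eqref{eq:local}, we obtain
\begin{equation}\label{eq:final}
\Var_\pi\varphi\le(\Lambda_0+Ce^{C\eta n})\,\cD(\varphi)+Ce^{C\eta n}\sum_a\pi(G_a)(\bar\varphi_a-\bar\varphi_{a_0})^2 .
\end{equation}

\subsection{Application to the samplers}

\subsubsection{Aligned weights: proof of Theorem~\ref{th:main}}

\emph{Upper bounds.} Lemma~\ref{lem:disorder}(i) gives $\sigma^2\le Cn$. By Eqs.~\eqref{eq:means}--\eqref{eq:final}, $\Var_\pi\varphi\le e^{Cn}\cD(\varphi)$, and Lemma~\ref{lem:upper} proves (a).

If $M\le C\log N$, then (b) is trivial and (c) follows from (a). We therefore assume $M\ge C\log N$, so that Lemma~\ref{lem:disorder}(iii) applies and $n\le2M$. Write $\ell=\sqrt{M\log N}$.

In the setting of (c), $\eta n$ is bounded and $\Lambda_0=CM^2$. Equation~\eqref{eq:gauss} shows that $\pi(G_a)\ge e^{-C\ell}$ for every $a$. For $a'\ne\pm a$ we have $|a'-a|^2=2m^2$, so $\sigma^2/8=\Gamma M+O(\ell)$. Equations~\eqref{eq:means} and \eqref{eq:omega} then give
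\[
(\bar\varphi_a-\bar\varphi_{a'})^2\le e^{\Gamma M+C\ell}\,\cD(\varphi).
\]
The same bound holds for $a'=-a$, by passing through a third state. Equation~\eqref{eq:final} and Lemma~\ref{lem:upper} yield $\log\tmix\le\Gamma M+C\ell$.

\emph{Lower bounds.} We use Lemma~\ref{lem:lower} with $\Omega=G_a$ and $a=a_0$. Since $\pi$ is even, $1/(4M)\le\pi(\Omega)\le1/2$.

Fix a block $B$. Let $f$ be the marginal density of $\pi$ on the coordinates outside $B$, and $f_{a'}$ that of $\pi\mathbf 1_{G_{a'}}$. For $a'\ne a$,
\begin{equation}\label{eq:flow}
\mathbb P(x\in G_a,\,x'\in G_{a'})=\int\frac{f_af_{a'}}f\le\int\sqrt{f_af_{a'}}\le2e^{C\eta n}\exp\Big(-\frac\beta{8\kappa}{\sum_\mu}'\zeta_\mu(a-a')^2\Big).
\end{equation}
The primed sum omits $B$ and the support of $a-a'$. To get the last inequality, use Eq.~\eqref{eq:gauss} and $\gamma\le2\gamma_0$, and compute the Gaussian integral. In each retained coordinate the centers $Aa$ and $Aa'$ differ by $\zeta_\mu(a-a')/(\kappa\sqrt N)$. To bound $q$, sum Eq.~\eqref{eq:flow} over $a'$ and add $\pi(G^c)\le e^{-(\Gamma+1)n}$.

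If $|B|\le M/2$, the primed sum contains at least $M/4-2$ terms bounded below by a constant. As $\eta n\le2\eta M$ and $\eta$ is small, $q\le e^{-cM}$. This proves (b).

If $|B|\le2$, at most four terms of size $O(\log N)$ are omitted, so the sum is at least $2m^2M-C\ell$. For $M\le cN^{1/3}$ this gives $q\le e^{-\Gamma M+C\ell}$, which completes (c).\qed

\subsubsection{Single units and rotated weights: proof of Theorem~\ref{th:slow}}

For $D\le1$, let $\Omega$ be the set of points within $m/3$ of $\{\pm me_\mu\}$, with $\mu$ chosen so that $\pi(\Omega)\le1/2$. Changing one coordinate cannot take a point of $\Omega$ within $m/3$ of a Mattis state on another axis. Hence $q\le\pi(d>m/3)\le e^{-cN}$. Since $\pi(\Omega)\ge e^{-Cn}$, Lemma~\ref{lem:lower} gives the claim.

For rotated weights, a block moves $x$ in the span of some columns of $O$. In this basis $(a-a')/|a-a'|$ has the law of $g/|g|$, with $g$ a standard Gaussian vector. With probability at least $1-2e^{-cM}$, we have $|g|^2\le2M$, and at most $M/4$ coordinates satisfy $|g_\mu|\le1/4$. The coordinates outside any block of size at most $M/2$ then carry at least $1/128$ of $|g|^2$.

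By a union bound over $a\ne a'$, with probability at least $1-Ce^{-cM}$ every difference $a-a'$ is at distance at least $m/8$ from every such block subspace. Let $\Omega$ be the ball of radius $m/20$ around one Mattis state. No block update connects it to the corresponding ball of another state. So $q\le\pi(d>m/20)\le e^{-cN}$, and we conclude as before.\qed

\subsubsection{Corrected directions: proof of Theorem~\ref{th:fast}}

Here $\omega_{aa'}=1$, $\eta n$ is bounded and $\Lambda_0=CM^2$. Sum Eq.~\eqref{eq:means} over $a\ne a_0$, with $a'=a_0$. Each pair $B$ is used at most three times, so the sum in Eq.~\eqref{eq:final} is at most $CM^2\cD(\varphi)$. Lemma~\ref{lem:upper} applies with $\Lambda=CM^2$.\qed

\section{Conclusion}\label{sec:end}

For the Hopfield RBM with random patterns, at fixed low temperature and small load, latent block updates change the logarithm of the mixing time from at least order $N$ to order $M$, up to $O(\log N)$. Pairs of aligned units achieve this, and blocks of up to half the hidden layer do not improve the order. Single units do not achieve it, nor do randomly rotated ones when $M$ is large. The dependence on the representation observed in \cite{rcm} is thus a property of the worst-case mixing time, and it persists at extensive load.

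The analysis also shows that counting the strongly active units is not enough to choose a block size. For $M\le cN^{1/3}$, pairs escape in polynomial time from mixtures of any number of patterns. The exponential cost comes from the units that look silent, and it disappears when the moves follow the full hidden representations $Aa$ of the patterns.

Several questions remain open. Our constant $\alpha_0(\beta)$ is not the retrieval capacity, and the bounds are not uniform in $\beta$. The scale $N^{1/3}$ is where the disorder becomes as large as our bound on the gain of a merge, but we have not shown that the corrected sampler slows down beyond it. Finally, the merging identity uses binary patterns. It does not cover the sparse weights of the compositional regime, for which efficient latent sampling is also anticipated in \cite{rcm}.

\appendix

\section{Estimates on the disorder}\label{ap:disorder}

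We prove Lemma~\ref{lem:disorder} by a standard chaining argument; see \cite{vershynin} for the inequalities used. Let $Z_t(\xi)$ be continuous in a parameter $t$ that ranges over a product of at most two balls of $\mathbb R^M$ of radius at most $7$. Suppose that the sub-exponential norms of $Z_t$ and $Z_t-Z_s$ are at most $C$ and $C|t-s|$. We claim that, with probability at least $1-N^{-5}$,
\begin{equation}\label{eq:chain}
\sup_t\Big|\frac1N\sum_iZ_t(\xi_i)-\E Z_t\Big|\le C\eta .
\end{equation}
Take $2^{-k}$-nets with at most $(C2^k)^{2M}$ points, for $k\ge0$, and link each point to a nearest point of the previous net. Put $u_k=C(k+1)n$. By Bernstein's inequality, the centered empirical mean of a link of level $k$, or of a point of level $0$, exceeds $C2^{-k}(\sqrt{u_k/N}+u_k/N)$ in absolute value with probability at most $2e^{-u_k}$. A union bound and a sum over $k$ give Eq.~\eqref{eq:chain}.

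\emph{Part (i).} Apply Eq.~\eqref{eq:chain} to $(\xi\cdot u)^2$, to $\psi'(\xi\cdot x)\,\xi\cdot u$, and to each $\xi^\mu\xi^\nu\psi''(\xi\cdot x)$, with $|u|\le1$ and $|x|\le7$. The hypotheses hold because $\psi'$ and $\psi''$ are bounded and Lipschitz, and a product of two sub-Gaussian variables is sub-exponential. This bounds $Q-I$, and the gradient and Hessian entries of $R=F_N-F$ on $|x|\le7$.

We then have $\|A-I\|=O(\eta)$ and $\|\nabla^2F_N\|\le C$. Since $\nabla F$ and $\nabla^2F$ are Lipschitz, for $|x|\le6$
\[
A\nabla F_N(Ax)=\nabla F(x)+O(\eta),\qquad(Ae_\mu)\cdot\nabla^2F_N(Ax)\,Ae_\nu=\partial_\mu\partial_\nu F(x)+O(\eta).
\]
This is the claim for $F_N\circ A-F$, after enlarging $L$.

\emph{Part (ii).} Put $r=2K\eta$. For each $a\in\cM$ apply Eq.~\eqref{eq:chain} to
\[
Z_u=r^{-2}\big[\psi(\xi\cdot a+r\,\xi\cdot u)-\psi(\xi\cdot a)-r\psi'(\xi\cdot a)\,\xi\cdot u\big],\qquad|u|\le1 .
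\]
Its increments are at most $\beta(|\xi\cdot u|+|\xi\cdot u'|)\,|\xi\cdot(u-u')|$, whatever the value of $r$. Hence $R(a+z)=\nabla R(a)\cdot z+O(\eta r^2)$ for $|z|\le r$.

Since $\xi_i\cdot a=\pm m$, we have $\psi'(\xi_i\cdot a)=\xi_i\cdot a$, and so $\nabla R(a)=(I-Q)a$. Add the expansion $F(a+z)=F_*+\kappa|z|^2/2+O(r^3)$ and complete the square.

\emph{Part (iii).} By Hoeffding's inequality, $|Q_{\mu\nu}|\le C\sqrt{\log N/N}$ for all $\mu\ne\nu$, except with probability $N^{-2}$. This gives the first bound.

Condition on the patterns indexed by the support of $w$. The other coordinates $\zeta_\mu=N^{-1/2}\sum_i\xi_i^\mu(\xi_i\cdot w)$ are then independent and sub-Gaussian, with variance $w\cdot Qw=|w|^2+O(\sqrt{\log N/N})$. Bernstein's inequality gives the second bound. The Berry--Esseen theorem gives $\mathbb P(|\zeta_\mu|<c)\le1/10$, and Hoeffding's inequality then gives the third bound. For $M\ge C\log N$, each of these fails with probability at most $N^{-5}$. A union bound over the $O(M^2)$ events considered ends the proof.\qed

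\section{From the hidden space to the visible chain}\label{ap:reduction}

\emph{Proof of Lemma~\ref{lem:upper}.} Let $\mathsf T$ be the kernel on visible configurations, and $\mathsf S$ the kernel of step 2. Let $f(v)$ have mean zero, and put $\varphi(x)=\E[f|x]$ and $\mathcal E=\E\Var(f|x)$. Then
\[
\|f\|^2=\mathcal E+\|\varphi\|^2,\qquad\langle f,\mathsf Tf\rangle=\langle\varphi,\mathsf S\varphi\rangle .
\]
We bound the gradient of $\varphi$ as in \cite{bb}. We have $\nabla\varphi=\beta\operatorname{Cov}(f,\sum_iv_i\xi_i\,|\,x)$, and the $v_i$ are independent given $x$. So $|\nabla\varphi|^2\le\beta^2N\|Q\|\Var(f|x)$, and $N^{-1}\int|\nabla\varphi|^2d\pi\le C\mathcal E$.

The operator $\mathsf S$ is an average of products of the orthogonal projections $\Pi_B$. The factor that acts first is a uniform block, which contains a uniform pair. Consequently
\[
\|\mathsf S\varphi\|^2\le\|\varphi\|^2-\binom M2^{-1}\sum_{|B|=2}\|\varphi-\Pi_B\varphi\|^2 .
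\]
Using $2|\langle\varphi,\mathsf S\varphi\rangle|\le\|\varphi\|^2+\|\mathsf S\varphi\|^2$, we find
\[
\|f\|^2-|\langle f,\mathsf Tf\rangle|\ge c\,\big(\mathcal E+\cD(\varphi)\big)\ge\frac c\Lambda\|f\|^2 .
\]
Thus $\trel\le C\Lambda$. A reversible chain satisfies $\tmix\le\lceil\trel\log(4/\min_vP(v))\rceil$ \cite{lp}, and here $\min_vP(v)\ge2^{-N}e^{-\beta N\|Q\|/2}$.\qed

\emph{Proof of Lemma~\ref{lem:lower}.} Run the chain at equilibrium, and let $x^t$ be the hidden configuration after step 2 of iteration $t$. The passage $x\to v\to x'$ exits $\Omega$ with probability $\E\Var(\mathbf 1_\Omega|v)$. The hidden units are independent given $v$, also for rotated weights. By the Efron--Stein inequality,
\[
\E\Var(\mathbf 1_\Omega|v)\le\sum_\mu\E\Var(\mathbf 1_\Omega|v,x_{\neg\mu})\le\sum_\mu\E\Var(\mathbf 1_\Omega|x_{\neg\mu})\le Mq,
\]
where $x_{\neg\mu}$ denotes all hidden units but the $\mu$th. Step 2 consists of at most $M$ block updates. Hence $\mathbb P(x^0\in\Omega,\,x^{t+1}\notin\Omega)\le2(t+1)Mq$.

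For $t=\tmix$, the law of $x^{t+1}$ given $x^0$ is within $1/4$ of $\pi$ in total variation. The same probability is then at least $\pi(\Omega)/4$.\qed

\end{document}
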